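# THE GENERALIZED CARISTI-LIKE CONDITION FOR ALMOST EVERY FUNCTION ON A COMPACT METRIC SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Caristi-like condition of Arutyunov and Zhukovskiy is sufficient, but not necessary, for a minimum to exist. The compact metric spaces on which it holds for almost every continuous function are characterized. Here "almost every" refers to prevalence, and the gauge in the condition may depend on the function. These are exactly the spaces carrying a probability measure $\mu$ such that $\log\log(e/\mu(B(x,\varepsilon)))$ is summable near $\varepsilon=0$ for every $x$. On such a space, a single random continuous perturbation enforces the condition almost surely for each proper lower semicontinuous function. On any other compact space, each such perturbation with compactly supported law fails almost surely for some continuous function. The same problem is solved for power gauges. For the square root gauge, the answer is the class of countable unions of closed sets satisfying the Fernique–Talagrand continuity condition.

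**Key words.** Caristi-like condition, variational principle, prevalence, majorizing measure

**AMS subject classifications.** 58E30, 49K40, 28C20, 60G17

## 1. Introduction.

The variational principles of Ekeland [9] and Bishop–Phelps (see [10]) produce a minimum by perturbing a function. They also lead to conditions under which the function itself has a minimum. We recall the two statements of this kind that are used below.

Let $(X,\rho)$ be a complete metric space, let $U:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $\gamma:=\inf U>-\infty$.

**Bishop–Phelps principle.** *If $c>0$ and $U(x)<+\infty$, then some $z\in X$ satisfies $U(z)+c\rho(x,z)\le U(x)$ and $U(x')+c\rho(x',z)>U(z)$ for all $x'\ne z$.*

Let $\mathcal K$ consist of the nondecreasing functions $k:(0,+\infty)\to(0,+\infty)$ with $1/k$ summable near zero. Following Arutyunov and Zhukovskiy [2], we say that $U$ satisfies the *generalized Caristi-like condition* (generalized CLC) if, for some gauge $k\in\mathcal K$,
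$$\forall x:\ \gamma<U(x)<+\infty\quad\exists x'\ne x:\quad U(x')+k(U(x)-\gamma)\rho(x,x')\le U(x).\tag{1.1}$$
Given $p\ge1$, we say that the condition is *of order $p$* if one can take $k(\tau)=c\tau^{1-1/p}$ for some $c>0$. Order 1 is the Caristi-like condition of [1].

**Theorem 1.1** (see [2, Theorem 2.2]). *Under (1.1), every $x$ with $U(x)<+\infty$ lies within distance $\int_0^{U(x)-\gamma}d\tau/k(\tau)$ of a minimum point of $U$.*

Example 2.4 of [2] shows that the generalized CLC can fail for a continuous function on a compact space. It leaves open whether such functions are exceptional, that is, whether Theorem 1.1 has a converse for almost every function. We show that this depends on the space, and we find the exact boundary.

From now on $X$ is compact. A *perturbation* is a random element of $C(X)$. A property holds for *almost every* $U\in C(X)$ if it holds on a Borel set $A$ for which some perturbation $g$ satisfies $\mathsf P(U+g\in A)=1$ for all $U\in C(X)$. This is the notion of prevalence [6, 11].

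Let $B(x,\varepsilon)$ denote the closed ball. For a Borel probability measure $\mu$ on $X$, put
$$\ell_\mu(x,\varepsilon):=\log\frac{e}{\mu(B(x,\varepsilon))}\in[1,+\infty].$$
Consider the following conditions on $X$.

**(M)** There is a probability measure $\mu$ on $X$ such that
$$\int_0^1\log\ell_\mu(x,\varepsilon)\,d\varepsilon<+\infty\quad\forall x\in X.$$

**(M$_p$)** There are closed sets $X_1,X_2,\dots$ covering $X$ and probability measures $\mu_i$ on $X$ such that
$$\lim_{\delta\to0}\ \sup_{x\in X_i}\int_0^\delta\varepsilon^{p/2-1}\sqrt{\ell_{\mu_i}(x,\varepsilon)}\,d\varepsilon=0\quad\forall i.$$

We prove that *almost every continuous function satisfies the generalized CLC if and only if* (M) *holds, and almost every continuous function satisfies the generalized CLC of order $p$ if and only if* (M$_p$) *holds.* The main part is necessity, which is a lower bound against all perturbations. For $p=2$ the integral is the one that characterizes continuity of Gaussian processes [16], although the problem involves no Gaussian assumption.

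Earlier results on typical minimization problems mostly concern well-posedness in the sense of category or porosity (see [7, 12]). Uniqueness of the minimum point is prevalent on every compact metric space; this is contained in [14]. Among quantitative results, almost every linear functional has quadratic growth on a compact convex subset of $\mathbb R^n$ (see [4, Proposition 8]). In [3], Gaussian perturbations are used to stabilize minimizers, with bounds in terms of Gaussian complexity. The discrete prototype is the isolation lemma [15]. These results give sufficient conditions. We know of no earlier characterization of the spaces on which a Caristi-like condition or a growth estimate is prevalent.

The proofs borrow four ideas: exponential random shifts from [13], Talagrand's greedy partitioning [17], the injection argument of [18], and the use of distances between sublevel sets as an obstruction, which appears in [5] for the Kurdyka–Łojasiewicz inequality.

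Section 2 relates the generalized CLC to sublevel sets. In section 3 we construct the perturbation, and in section 4 we prove the lower bound. The criteria are deduced in section 5 and applied to particular spaces in section 6.

## 2. Generalized Caristi-like condition and sublevel sets.

We treat two cases in parallel. The *general case* concerns the whole class $\mathcal K$ and condition (M). The *power case* concerns a fixed order $p\ge1$ and condition (M$_p$).

For a proper lower semicontinuous function $f$ on a compact space, put
$$f^\circ:=f-\min f,\qquad \Delta_f(\tau):=\operatorname{diam}\{f^\circ\le\tau\}.$$
The first lemma is a variant of [2, Proposition 2.6].

**Lemma 2.1.** *If*
$$\int_0^1\Delta_f(\tau)\frac{d\tau}{\tau}<+\infty,\tag{2.1}$$
*then $f$ satisfies the generalized CLC. If*
$$\sup_{\tau>0}\tau^{-1/p}\Delta_f(\tau)<+\infty,\tag{2.2}$$
*then $f$ satisfies the generalized CLC of order $p$.*

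*Proof.* If $k(\tau)\Delta_f(\tau)\le\tau$ for all $\tau>0$, then (1.1) holds with $x'$ a minimum point. This proves the second assertion. For the first, define $1/k(\tau):=1+\int_\tau^\infty\Delta_f(t)t^{-2}dt$. Then $k$ is nondecreasing and $1/k(\tau)\ge\Delta_f(\tau)/\tau$. Moreover,
$$\int_0^1\frac{d\tau}{k(\tau)}=1+\int_0^\infty\Delta_f(t)\min\{t,1\}\frac{dt}{t^2}<+\infty.\qquad∎$$

The map $(f,\tau)\mapsto\Delta_f(\tau)$ is upper semicontinuous on $C(X)\times[0,+\infty)$. Hence (2.1), (2.2), and uniqueness of the minimum point each define a Borel subset of $C(X)$.

We turn to necessary conditions. For a nonempty compact $Y\subset X$ and $f\in C(Y)$, put
$$\Lambda(f):=\sup\sum_i\operatorname{dist}\big(x_i,\{f^\circ\le f^\circ(x_i)/2\}\big).$$
The supremum is over finite, possibly empty, sequences in $Y$ with $f^\circ(x_i)>0$ and $f^\circ(x_{i+1})<f^\circ(x_i)/2$. We call such sequences *admissible*. For $m=1,2,\dots$ define $G_m(Y)\subset C(Y)$ as follows.

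- In the general case, $f\in G_m(Y)$ if $\Lambda(f)\le m$.
- In the power case, $f\in G_m(Y)$ if there is $\bar x\in Y$ with $f(x)\ge f(\bar x)+\rho(x,\bar x)^p/m$ for all $x\in Y$.

These sets increase with $m$ and are invariant under adding constants. Put $G(Y):=\bigcup_mG_m(Y)$.

**Lemma 2.2.** (i) *The set $G_m(Y)$ is closed.*

(ii) *In the general case, $G(Y)$ contains every $f\in C(Y)$ satisfying the generalized CLC. In the power case, it contains every $f\in C(Y)$ that satisfies the generalized CLC of order $p$ and has a unique minimum point.*

(iii) *Let $f\in G_m(Y)$ and let $Y'\subset Y$ be compact. Suppose that every $x\in Y$ has a nearest point $\pi x\in Y'$ with $f(\pi x)\le f(x)$. Then $f|_{Y'}\in G_{2m}(Y')$.*

*Proof.* In the power case, (i) follows from compactness and (ii) from Theorem 1.1. Assertion (iii) holds because $\bar x$ must belong to $Y'$. Consider the general case.

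(i) Let $f_n\to f$. A sequence admissible for $f$ is admissible for $f_n$ when $n$ is large. If $f_n^\circ(z_n)\le f_n^\circ(x_i)/2$, then every limit point of $(z_n)$ lies in $\{f^\circ\le f^\circ(x_i)/2\}$. Hence $\Lambda(f)\le\liminf\Lambda(f_n)$.

(ii) Let $\tau:=f^\circ(x)>0$, and take $z$ from the Bishop–Phelps principle with $c=k(\tau/2)$. Then $f^\circ(z)\le\tau/2$, since otherwise (1.1) would fail at $z$. Also,
$$\rho(x,z)\le\frac{\tau}{k(\tau/2)}\le4\int_{\tau/4}^{\tau/2}\frac{dt}{k(t)}.$$
Along an admissible sequence these intervals of integration are disjoint. Thus $\Lambda(f)\le4\int_0^{\max f^\circ}dt/k(t)<+\infty$.

(iii) The minima of $f$ over $Y$ and $Y'$ agree, and $\rho(y,\pi x)\le2\rho(y,x)$ for $y\in Y'$. So the restriction at most doubles the distance from $y\in Y'$ to a sublevel set. ∎

## 3. A variational principle with a random perturbation.

Put $\varepsilon_s:=8^{-s}$ for $s=1,2,\dots$. We write $\ell_s(x):=\ell_\mu(x,\varepsilon_s)$ when $\mu$ is clear. This function is lower semicontinuous in $x$ and nondecreasing in $s$. For $L\ge0$ set
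$$a_s(L):=\varepsilon_s\log(1+L)\ \text{ (general case)},\qquad a_s(L):=\sqrt{\varepsilon_s^pL}\ \text{ (power case)}.$$
The functions $a_s$ are increasing and subadditive, with $a_s(0)=0$ and $a_{s+1}\le a_s/2$. Put
$$J_j(\mu,x):=\sum_{s\ge j}a_s(\ell_s(x)).$$

By comparison of sums and integrals, (M) says that $J_1(\mu,\cdot)$ is finite everywhere for some $\mu$. Likewise, the limit relation in (M$_p$) says that $J_j(\mu_i,\cdot)\to0$ uniformly on $X_i$. If $J_j(\mu,x)$ is finite for one $j$, then it is finite for all $j$. Subadditivity gives, for $0<c\le1$,
$$\mu\ge c\mu'\quad\Longrightarrow\quad J_j(\mu,x)\le J_j(\mu',x)+2a_j(\log(1/c)).\tag{3.1}$$
In particular, all the measures in (M$_p$) may be replaced by $\sum_i2^{-i}\mu_i$.

**Lemma 3.1.** *Let $\mu$ be a probability measure that is positive on all balls. Let $\alpha_s(L):=\varepsilon_s^qh(L)$, where $q>0$, $h$ is nondecreasing, and $0<h(L)\le L$ for $L\ge1$. Suppose that the positive integers are split into consecutive finite blocks $I_1,I_2,\dots$ such that*
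$$\lim_{b\to\infty}2^b\sum_{s\in I_b}\alpha_s(\ell_s(x))=0\quad\forall x\in X.\tag{3.2}$$
*Then there are a perturbation $g$ and random variables $Q_s\ge0$ with $\mathsf EQ_s\le\varepsilon_s^q$ that have the following property. For every proper lower semicontinuous $U$, almost surely $f:=U+g$ has a unique minimum point $\bar x$, and for all large $s$ there is $\lambda_s\ge1$ with*
$$\alpha_s(\lambda_s)\le2\alpha_s(\ell_s(\bar x))+Q_s,\qquad\Delta_f\big(\alpha_s(\lambda_s)^2/\lambda_s\big)\le8\varepsilon_s.\tag{3.3}$$

*Proof.* For each $s$, choose points successively so that each minimizes $\ell_s$ among the points at distance at least $3\varepsilon_s$ from those already chosen. The process stops and gives a finite set $Y_s$. The balls $B(y,\varepsilon_s)$, $y\in Y_s$, are disjoint. Every $x$ is within $3\varepsilon_s$ of some $y\in Y_s$ with $\ell_s(y)\le\ell_s(x)$.

Take independent exponential variables $\eta_{s,y}$, $y\in Y_s$, with mean 1. Take a continuous $\psi:[0,+\infty)\to[0,+\infty]$ equal to $0$ on $[0,3]$ and to $+\infty$ on $[4,+\infty)$. Put $\alpha_{s,y}:=\alpha_s(\ell_s(y))$ and $\sigma_{s,y}:=\alpha_{s,y}/\ell_s(y)\le\varepsilon_s^q$. Define
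$$g_{s,y}(x):=2\alpha_{s,y}-\sigma_{s,y}\eta_{s,y}+\psi\big(\rho(x,y)/\varepsilon_s\big),\qquad g_s:=\min_{y\in Y_s}g_{s,y},$$
$$g:=\sum_{b\ge1}\min\Big\{2^{-b},\sum_{s\in I_b}g_s\Big\},\qquad Q_s:=\sum_{y\in Y_s}\sigma_{s,y}\big(\eta_{s,y}-\ell_s(y)\big)_+.$$
Since the balls are disjoint, $\mathsf EQ_s=\sum_y\sigma_{s,y}e^{-\ell_s(y)}\le\varepsilon_s^q$. Moreover,
$$g_{s,y}(x)\ge\alpha_{s,y}-Q_s,\qquad -Q_s\le g_s(x)\le2\alpha_s(\ell_s(x)).\tag{3.4}$$
Thus each $g_s$ is finite and continuous, and the series for $g$ almost surely converges uniformly.

Fix $U$ and $s\in I_b$. In the expression for $f$, replace the $b$th term of the series by $g_{s,y}+\sum_{t\in I_b\setminus\{s\}}g_t$, and call the result $f_{s,y}$. Let $f_{s,*}$ be obtained by replacing that term by $2^{-b}$. Then $f$ is the minimum of the functions $f_{s,y}$, $y\in Y_s\cup\{*\}$. Put $m_{s,y}:=\min f_{s,y}$.

The quantities $m_{s,*}$ and $m_{s,y}+\sigma_{s,y}\eta_{s,y}$ do not depend on the variables $\eta_{s,\cdot}$. So, for fixed $s$, the finite numbers among the $m_{s,y}$ are almost surely distinct.

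For $y\in Y_s$, let $W_{s,y}$ be the event that $m_{s,y}<m_{s,y'}$ for all other $y'\in Y_s\cup\{*\}$. Let $W'_{s,y}\subset W_{s,y}$ be the event that, in addition, $m_{s,y'}\le m_{s,y}+\alpha_{s,y}\sigma_{s,y}$ for some such $y'$. Given all variables except $\eta_{s,y}$, these events have the form $\{\eta_{s,y}>\theta\}$ and $\{\theta<\eta_{s,y}\le\theta+\alpha_{s,y}\}$. As in [13], the exponential law gives
$$\mathsf P(W'_{s,y})\le\alpha_{s,y}\mathsf P(W_{s,y}).\tag{3.5}$$

Let $\bar x$ be any minimum point of $f$. On $W_{s,y}$ we have $f_{s,y}(\bar x)<f_{s,y'}(\bar x)$ for all other $y'$. Therefore, on this event,
$$g_s(\bar x)=g_{s,y}(\bar x),\qquad\sum_{t\in I_b}g_t(\bar x)<2^{-b}.\tag{3.6}$$
By (3.4) and (3.6),
$$\sum_{s\in I_b}\sum_{y\in Y_s}\alpha_{s,y}\mathbf 1_{W_{s,y}}\le2^{-b}+\sum_{s\in I_b}Q_s.$$
Take expectations, sum over $b$, and use (3.5). By the Borel–Cantelli lemma, almost surely only finitely many events $W'_{s,y}$ occur.

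By (3.2) and (3.4), we have $\sum_{t\in I_b}g_t(\bar x)<2^{-b}$ for all large $b$. Hence for each large $s$ there is $y\in Y_s$ with $m_{s,y}=\min f$. For this $y$, the event $W_{s,y}$ occurs and $W'_{s,y}$ does not. Every $x$ with $f^\circ(x)\le\alpha_{s,y}\sigma_{s,y}$ then has $f_{s,y}(x)<+\infty$, so $\rho(x,y)<4\varepsilon_s$.

Together with (3.4) and (3.6), this proves (3.3) with $\lambda_s=\ell_s(y)$. Uniqueness of $\bar x$ follows from the second inequality in (3.3). ∎

*Remark* 3.2. The choice $h\equiv1$, $q=1$, $I_b=\{b\}$ is allowed on every compact $X$. It recovers the known prevalence of uniqueness of the minimum point.

Call a perturbation *compact* if it takes values in a compact subset of $C(X)$. Every perturbation becomes compact after conditioning on a suitable event of probability arbitrarily close to 1. This conditioning preserves almost sure properties.

**Theorem 3.3.** *Let* (M) *hold and let $\delta>0$. Then there is a compact perturbation $g$ with $\|g\|\le\delta$ such that, for every proper lower semicontinuous $U$, the function $f=U+g$ almost surely satisfies* (2.1). *Under* (M$_p$)*, the same is true with* (2.2) *in place of* (2.1).

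*Proof.* Assume (M). Apply Lemma 3.1 with $q=2$, $h(L)=\log(1+L)$, and $I_b=\{b\}$. Condition (3.2) holds because $\varepsilon_s\log(1+\ell_s(x))\to0$. By (3.3),
$$\varepsilon_s\log(1+\lambda_s)\le2\varepsilon_s\log(1+\ell_s(\bar x))+Q_s/\varepsilon_s,$$
and the right-hand side is almost surely summable.

Put $\tau_s:=\varepsilon_s^4(\log2)^2/\lambda_s$. Then, for some $s_0$,
$$\Delta_f(\tau_s)\le8\varepsilon_s\quad(s\ge s_0),\qquad\sum_{s\ge s_0}\varepsilon_s\log(1/\tau_s)<+\infty.$$
For $r\ge8\varepsilon_s$, the set $\{\tau\le1:\Delta_f(\tau)>r\}$ has $d\tau/\tau$-measure at most $\log(1/\tau_s)$. Integrating over $0<r\le\operatorname{diam}X$ gives (2.1).

Assume (M$_p$), with a single measure $\mu$. Choose $1=S_1<S_2<\cdots$ so that $J_{S_b}(\mu,\cdot)\le4^{-b}$ on $X_1\cup\dots\cup X_b$ for $b\ge2$. Lemma 3.1 applies with $\alpha_s=a_s$ and $I_b=[S_b,S_{b+1})$. It gives $\Delta_f(\varepsilon_s^p)\le8\varepsilon_s$ for all large $s$, which implies (2.2).

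Finally, make $g$ compact by conditioning and multiply it by a small $t>0$. This is allowed because $U+tg=t(U/t+g)$. ∎

In contrast to the principles of Ekeland and Bishop–Phelps, the perturbation in Theorem 3.3 is chosen without knowledge of $U$.

## 4. Spaces on which every perturbation fails.

We first show that a space violating (M) or (M$_p$) contains finite trees of substantial weight at arbitrarily small scales. We then construct functions on these trees that a given perturbation is unlikely to repair.

### 4.1. Trees and measures.

A *tree in $V\subset X$ with root level $n$* is a finite rooted tree whose vertices $u$ carry points $x_u\in V$, subject to the following rule. A vertex $u$ of depth $i$ has *level* $s(u):=n+2i$. The points of its children lie in $B(x_u,2\varepsilon_{s(u)})$ and have mutual distances greater than $\varepsilon_{s(u)+1}$.

If $u$ has $N_u\ge1$ children, put $L_u:=\log N_u$ and $a_u:=a_{s(u)}(L_u)$. For a leaf, put $a_u:=0$. The *weight* of the tree is the minimum of $\sum a_u$ over the branches from the root to a leaf.

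The descendants of $u$ lie within $3\varepsilon_{s(u)}$ of $x_u$. Hence, if the branches of distinct leaves $y,z$ separate at $u$, then
$$\rho(x_y,x_z)>\varepsilon_{s(u)+1}-6\varepsilon_{s(u)+2}=\varepsilon_{s(u)}/32.\tag{4.1}$$
We identify leaves with their points. The set of leaves has diameter at most $6\varepsilon_n$.

For nonempty $V$, let $\Phi_n(V)$ be the supremum of the weights of trees in $V$ with root level at least $n$. Put $\Phi(V):=\lim_n\Phi_n(V)$. The next lemma is a form of Talagrand's partitioning argument [17].

**Lemma 4.1.** *If $\Phi(V)<+\infty$, then some probability measure $\mu$ on $X$ satisfies*
$$\lim_{j\to\infty}\sup_{x\in V}J_j(\mu,x)\le8\Phi(V).$$

*Proof.* Fix $n$ with $\Phi_n(V)<+\infty$, and fix $S>n$. For $x\in V$ and $n\le s\le S+1$, consider the trees in $V$ with root point $x$ and root level $s$ whose nonleaf vertices all have level less than $S$. Let $\varphi_s(x)$ be their largest weight. Since $V$ is totally bounded, only finitely many weights occur.

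Take a partition $\mathcal A_n$ of $V$, independent of $S$, into $N$ nonempty sets of diameter at most $2\varepsilon_n$. For $n\le s<S$, obtain $\mathcal A_{s+1}$ by splitting each $A\in\mathcal A_s$ as follows. Choose $z_i$ maximizing $\varphi_{s+2}$ on the part of $A$ not yet used. The $i$th piece is the intersection of that part with $B(z_i,\varepsilon_{s+1})$.

Let $i_s(x)$ be the number of the piece containing $x$. The points $z_1,\dots,z_{i_s(x)}$ may serve as the children of a root of level $s$ at $x$. At each of them, $\varphi_{s+2}$ is at least $\varphi_{s+2}(x)$. Hence $\varphi_s(x)\ge a_s(\log i_s(x))+\varphi_{s+2}(x)$. Summing, we get
$$\sum_{s=n}^{S-1}a_s(\log i_s(x))\le2\Phi_n(V).$$

Give mass $1/N$ to each set in $\mathcal A_n$, and divide the mass of every set among its pieces in proportion to $i^{-2}$. Place the mass of each set in $\mathcal A_S$ at one of its points. The $i$th piece receives a fraction of at least $1/(2i^2)$. The set in $\mathcal A_{s+1}$ containing $x$ lies in $B(x,\varepsilon_s)$. So the resulting measure satisfies
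$$\ell_s(x)\le\log N+s+1+2\sum_{t=n}^s\log i_t(x),\qquad n\le s<S.$$
By subadditivity and the inequality $a_{s+1}\le a_s/2$, for $j\ge n$ we obtain
$$\sum_{s=j}^{S-1}a_s(\ell_s(x))\le\sum_{s\ge j}a_s(\log N+s+1)+8\Phi_n(V).$$

Let $\mu_n$ be a weak limit point of these measures as $S\to\infty$. Since balls are closed, the same bound holds for $J_j(\mu_n,x)$. The sum on the right tends to zero as $j\to\infty$. By (3.1), a convex combination of all the $\mu_n$ with positive coefficients has the required property. ∎

Call $V$ *small* if $\Phi(V)<+\infty$ in the general case, and if $\Phi(V)=0$ in the power case.

**Corollary 4.2.** *If* (M) *(respectively,* (M$_p$)*) fails, then there is a nonempty compact $Z\subset X$ none of whose nonempty relatively open subsets is small.*

*Proof.* Suppose that countably many small sets cover $X$. In the general case, Lemma 4.1 and (3.1) give (M). In the power case, Lemma 4.1 gives (M$_p$) for the closures of these sets, because $J_j(\mu,\cdot)$ is lower semicontinuous. So no such cover exists.

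Let $O$ be the union of all open sets that can be covered by countably many small sets. By the Lindelöf property, $O$ has such a cover too. Hence $Z:=X\setminus O$ is nonempty. If $W$ is open and $W\cap Z$ is nonempty and small, then $W\subset O$, a contradiction. ∎

### 4.2. Random functions on trees.

**Lemma 4.3.** *Let $m\ge1$, $\delta>0$, and $0<R_j\to0$. Let $T_j$ be trees whose root levels tend to infinity. Assume that their weights tend to infinity in the general case, and are at least some $\theta>0$ in the power case. Then, for every large $j$, there is a random function $v:Y\to[0,2R_j]$ on the set $Y$ of leaves of $T_j$ such that*
$$\mathsf P\big(v+w\in G_m(Y)\big)\le\delta$$
*for every fixed $w:Y\to\mathbb R$ with $\max w-\min w\le R_j$.*

Write $R=R_j$. We may assume that $0\le w\le R$. In both cases, $\eta_c$ denote independent exponential variables with mean 1, indexed by the vertices.

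*Proof in the general case.* Fix $L_*\ge256$ so large that every $L\ge L_*$ satisfies
$$(2\sqrt L+1)e^{4L^{1/4}-\sqrt L/4}\le\frac\delta2,\qquad\#\Big\{t\in\mathbb Z:L^{1/4}\le4^t\le\frac{\sqrt L}2\Big\}\ge\frac{\log(1+L)}{10}.\tag{4.2}$$

We prune the tree, starting at the root. A nonleaf vertex $u$ with no active ancestor is declared *active* if $L_u\ge L_*$. One whose nearest active ancestor is $u'$ is declared active if $L_u\ge L_{u'}^4$. At every other nonleaf vertex we keep only one child.

On a remaining branch, the vertices preceding the first active one contribute at most $\log(1+L_*)$ to $\sum a_u$. The inactive vertices whose nearest active ancestor is $u'$ contribute at most $4a_{u'}/63$. So, if $\Gamma$ is the weight of $T_j$, every remaining branch satisfies
$$\sum_{u\text{ active}}a_u\ge\tfrac12\big(\Gamma-\log(1+L_*)\big).\tag{4.3}$$

Define recursively a function $v_u$, with minimum 0, on the remaining leaves below $u$. For a leaf, $v_u=0$. An inactive vertex takes the function of its only child. For an active $u$, put $\sigma_u:=4R/L_u$ and, for each child $c$,
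$$\xi_c:=\sigma_u(L_u-\eta_c),\qquad v_u:=v_c+\xi_c-\min_{c'}\xi_{c'}\quad\text{below }c,$$
where $c'$ ranges over the children of $u$. Set $v:=\min\{v_{\rm root},2R\}$ on the remaining leaves and $v:=2R$ on the others.

Fix $w$ and an active $u$, and write $L=L_u$, $\sigma=\sigma_u$. For each child $c$, the number $M_c:=\min(v_c+w)$ belongs to $[0,R]$. Condition on these numbers. The variables $\zeta_c:=M_c+\xi_c$ are then independent, and for some $z_0\in[0,R]$,
$$\sum_c\mathsf P(\zeta_c\le z)=\frac1{N_u}\sum_ce^{(z-M_c)/\sigma}=e^{(z-z_0)/\sigma}\qquad\forall z\le4R.$$

Put $d:=R/\sqrt L$. Call $u$ *regular* if $\min_c\zeta_c>z_0-d$ and each interval
$$(z_0+(i-1)d,\ z_0+id],\qquad1\le i\le2\sqrt L,$$
contains some $\zeta_c$. The first requirement fails with probability at most $e^{-d/\sigma}=e^{-\sqrt L/4}$. Each interval contains on average at least $e^{d/\sigma}-1\ge d/\sigma$ of the points, so it is empty with probability at most $e^{-\sqrt L/4}$. Thus
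$$\mathsf P(u\text{ is not regular})\le(2\sqrt L+1)e^{-\sqrt L/4}.$$

Let $\pi_u$ be the product of $(2N_{u'})^{-1}$ over the active ancestors $u'$ of $u$. The active vertices with exactly $i$ active ancestors have total $\pi_u$ at most $2^{-i}$, so $\sum_u\pi_u\le2$. The growth of $L$ along active vertices gives $\log(1/\pi_u)\le4L_u^{1/4}$. By (4.2), the vertex $u$ fails to be regular with probability at most $\delta\pi_u/2$. Hence all active vertices are regular with probability at least $1-\delta$. We work on this event.

Let $f:=v+w$. Then $\min f\le R$. Wherever either $f$ or $v_{\rm root}+w$ is less than $2R$, both are defined and they coincide. Take a leaf minimizing $f$ and an active $u$ on its branch. The minimum of $(v_{\rm root}+w)^\circ$ below a child $c$ of $u$ equals $\zeta_c-\zeta$, where $\zeta:=\min_{c'}\zeta_{c'}$.

Let $t$ be one of the integers counted in (4.2) for $L=L_u$, and put $\tau:=4^{-t}R$. Then $2d\le\tau\le R/4$. Since $|\zeta-z_0|\le d$, the interval $(\zeta+\tau,\zeta+2\tau]$ contains one of the intervals in the definition of regularity. Hence it contains some $\zeta_c$.

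A leaf $y_t$ minimizing $f$ below this $c$ has $f^\circ(y_t)\in(\tau,2\tau]$. The set $\{f^\circ\le f^\circ(y_t)/2\}$ contains no leaf below $c$. By (4.1), its distance from $y_t$ is at least $\varepsilon_{s(u)}/32$.

The ranges of $t$ for different active vertices of the branch are disjoint. All the points $y_t$, ordered by increasing $t$, therefore form an admissible sequence. By (4.2) and (4.3),
$$\Lambda(f)\ge\frac1{320}\sum_{u\text{ active}}a_u\ge\frac{\Gamma-\log(1+L_*)}{640}.$$
This exceeds $m$ for large $j$. ∎

*Proof in the power case.* Put $\kappa:=(4\cdot32^pm)^{-1}$ and fix $\lambda>0$ with $2e^{-\kappa\theta/(2\lambda)}\le\delta/2$. Vertices with one child contribute nothing and are omitted from the sums below. For a vertex $u$ with $N_u\ge2$ and its children $c$, put
$$t_u:=\varepsilon_{s(u)}^p,\quad\sigma_u:=\lambda\sqrt{t_u/L_u},\quad\beta_u:=\kappa\sigma_u/\lambda^2,\quad\xi_c:=\sigma_u(L_u-\eta_c)_+.$$
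Let $\tilde v(y)$ be the sum of the $\xi_c$ along the branch of $y$, and set
$$v:=\min\{\tilde v-\min\tilde v,\ 2R\}.$$

Let $\sigma^*$ be the largest sum of the $\sigma_u$ along a branch. Since $L_u\ge\log2$ and the root levels tend to infinity, $\sigma^*\to0$ as $j\to\infty$. Take $j$ so large that
$$R\le\lambda\theta/4,\qquad\kappa\sigma^*/\lambda^2\le1/2,\qquad4\sigma^*/(\lambda\theta)\le\delta/2.$$
For each $u$,
$$\mathsf E\min_c\xi_c=\sigma_u\int_0^{L_u}(1-e^z/N_u)^{N_u}dz\le\sigma_u\int_0^\infty e^{-e^z}dz\le\sigma_u.$$
Descending from the root always to a child with the least $\xi_c$, we obtain $\mathsf E\min\tilde v\le\sigma^*$.

Suppose that $v+w\in G_m(Y)$, with minimum point $y$. Then $v(y)\le R$, so the truncation is inactive at $y$. Hence $\tilde v(y)\le\min\tilde v+R$ and
$$(\tilde v+w)(z)\ge(\tilde v+w)(y)+\rho(y,z)^p/m\quad\forall z\in Y.\tag{4.4}$$
Let $E_y$ be the set of vectors $(\eta_c)$ for which (4.4) holds and $\tilde v(y)\le\lambda\theta/2$. Markov's inequality for $\min\tilde v$ gives
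$$\mathsf P\big(v+w\in G_m(Y)\big)\le\frac\delta2+\sum_y\mathsf P(E_y).\tag{4.5}$$

We bound the sum by a continuous counterpart of the injection argument in [18]. Let $A_y$ be the linear map that multiplies $\eta_c$ by $1-\beta_u$ for each pair $(u,c)$ of parent and child on the branch of $y$. It leaves the other coordinates fixed. This map increases each affected $\xi_c$ by at most $\beta_u\sigma_uL_u=\kappa t_u$.

If the branches of $y$ and $z$ separate at $u$, then $A_y$ decreases $\tilde v(z)-\tilde v(y)$ by at most $2\kappa t_u$. By (4.1), this is less than $\rho(y,z)^p/m$. So on $A_yE_y$ the leaf $y$ is the unique minimum point of $\tilde v+w$. Consequently, the sets $A_yE_y$ are pairwise disjoint.

Since $\eta_c\ge L_u-\xi_c/\sigma_u$, on $E_y$ the sums along the branch of $y$ satisfy
$$\sum\beta_u\eta_c\ge\frac\kappa\lambda\sum a_u-\frac\kappa{\lambda^2}\tilde v(y)\ge\frac{\kappa\theta}{2\lambda}.$$
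Also $\prod(1-\beta_u)\ge1-\sum\beta_u\ge1/2$. A change of variables gives
$$\mathsf P(A_yE_y)=\prod(1-\beta_u)\int_{E_y}e^{\sum\beta_u\eta_c}\,d\mathsf P\ge\tfrac12e^{\kappa\theta/(2\lambda)}\mathsf P(E_y).$$
Summing over $y$, we get $\sum_y\mathsf P(E_y)\le\delta/2$. Together with (4.5), this proves the lemma. ∎

### 4.3. The lower bound.

By a *modulus* of a compact family of continuous functions we mean a common modulus of continuity $\omega$ that is continuous, nondecreasing, and zero at zero.

**Theorem 4.4.** *Let* (M) *(respectively,* (M$_p$)*) fail. Then for every compact perturbation $g$ there is $U\in C(X)$ such that $U+g\notin G(X)$ almost surely. In particular, if* (M) *fails, then almost surely $U+g$ violates* (1.1) *for every $k\in\mathcal K$.*

*Proof.* Let $g$ take values in a compact set $\mathcal G$, and take $Z$ from Corollary 4.2. By Lemma 2.2(i) and Fatou's lemma, the sets
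$$F_m:=\{u\in C(Z):\mathsf P(u+g|_Z\in G_m(Z))\ge1/m\}$$
are closed. We show that they have empty interior.

Suppose that $F_m$ contains the closed ball of radius $r>0$ about $u_0$. Let $\omega$ be a modulus of $u_0+\mathcal G|_Z$, and choose $d>0$ with $\omega(2d)\le r/2$. Let $z_1,\dots,z_n$ be a maximal family in $Z$ with mutual distances at least $d$. None of the sets
$$V_i:=\{x\in Z:\rho(x,z_i)<d/4\}$$
is small. So each contains a sequence of trees as in Lemma 4.3, the $j$th having root level at least $j$. On the leaves of the $j$th tree, the oscillation of $u_0+g$ is at most $R_j:=\omega(6\varepsilon_j)+1/j$.

Apply Lemma 4.3 in each $V_i$, with $2m$ in place of $m$ and $\delta=1/(2mn)$. Fix $j$ large enough for all $i$ and such that $4R_j\le r/2$. Let $Y_i\subset V_i$ be the corresponding sets of leaves. By Fubini's theorem, there are nonrandom functions $v_i:Y_i\to[0,2R_j]$ with
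$$\mathsf P\big(v_i+(u_0+g)|_{Y_i}\in G_{2m}(Y_i)\big)\le\frac1{2mn}.\tag{4.6}$$

Put $Y:=\bigcup_iY_i$. Extend the $v_i$ to a continuous function $v:Z\to[0,2R_j]$, and let $\omega_1\le2R_j$ be a modulus of $v$. Define
$$u:=u_0+v+(\omega+\omega_1)(\operatorname{dist}(\cdot,Y)).$$
Every point of $Z$ is within $2d$ of $Y$, so $\|u-u_0\|\le r$. Thus $f:=u+g|_Z$ belongs to $G_m(Z)$ with probability at least $1/m$.

By construction, $f$ does not increase when a point is moved to a nearest point of $Y$. So $f\in G_m(Z)$ implies $f|_Y\in G_{2m}(Y)$ by Lemma 2.2(iii). It follows that $f|_{Y_i}\in G_{2m}(Y_i)$ for any $Y_i$ containing a minimum point of $f|_Y$.

In the power case this last step is immediate. In the general case, note that $\operatorname{diam}Y_i\le d/2\le\operatorname{dist}(Y_i,Y\setminus Y_i)$. The distance from a point of $Y_i$ to a sublevel set is therefore the same in $Y_i$ as in $Y$, so $\Lambda(f|_{Y_i})\le\Lambda(f|_Y)$.

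Now (4.6) gives $\mathsf P(f\in G_m(Z))\le1/(2m)$, a contradiction.

By Baire's theorem, some $u\in C(Z)$ lies outside all the $F_m$. Since the sets $G_m(Z)$ increase, $\mathsf P(u+g|_Z\in G(Z))=0$. Extend $u$ to $u_1\in C(X)$, let $\omega_2$ be a modulus of $u_1+\mathcal G$, and put
$$U:=u_1+\omega_2(\operatorname{dist}(\cdot,Z)).$$
By Lemma 2.2(iii), $U+g\in G(X)$ implies $u+g|_Z\in G(Z)$. So $U$ has the required property. The last assertion follows from Lemma 2.2(ii). ∎

## 5. Criteria for the condition to hold for almost every function.

**Theorem 5.1.** *For a compact metric space $X$, the following are equivalent.*

(a) *Almost every $f\in C(X)$ satisfies the generalized CLC.*

(b) *Almost every $f\in C(X)$ satisfies* (2.1).

(c) *There is a perturbation $g$ such that, for every proper lower semicontinuous $U$, the function $U+g$ almost surely satisfies the generalized CLC.*

(d) *Condition* (M) *holds.*

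*Proof.* By Theorem 3.3 and Lemma 2.1, (d) implies (b) and (c), and (b) implies (a).

By Lemma 2.2(ii), either (a) or (c) gives a perturbation $g$ with $\mathsf P(U+g\in G(X))=1$ for all $U\in C(X)$. We may take $g$ compact. Theorem 4.4 then gives (d). ∎

**Theorem 5.2.** *For a compact metric space $X$ and $p\ge1$, the following are equivalent.*

(a) *Almost every $f\in C(X)$ satisfies the generalized CLC of order $p$.*

(b) *For almost every $f\in C(X)$ there are $\bar x\in X$ and $c>0$ such that $f(x)\ge f(\bar x)+c\rho(x,\bar x)^p$ for all $x$.*

(c) *There is a perturbation $g$ such that, for every proper lower semicontinuous $U$, the function $U+g$ almost surely satisfies the generalized CLC of order $p$.*

(d) *Condition* (M$_p$) *holds.*

*Proof.* The property in (b) is equivalent to (2.2). So, as above, (d) implies (b) and (c), and (b) implies (a).

Let $g$ be given by (a) or (c), and let $g'$ be an independent perturbation from Remark 3.2. Let $A$ be the Borel set consisting of $G(X)$ and the continuous functions with more than one minimum point.

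Fix $U\in C(X)$. Conditioning on $g'$ and using Lemma 2.2(ii), we see that $U+g+g'\in A$ almost surely. Conditioning on $g$, we see that $U+g+g'$ almost surely has a unique minimum point. Hence $U+g+g'\in G(X)$ almost surely. Making $g+g'$ compact and applying Theorem 4.4, we obtain (d). ∎

For an individual function, (2.1) is strictly stronger than the generalized CLC. Sufficiently flat convex functions on an interval show this, by [2, Proposition 2.8]. Theorem 5.1 shows that the two conditions are nevertheless prevalent on exactly the same compact spaces.

*Remark* 5.3. The negative conclusion cannot be strengthened to say that almost every function violates the condition. Indeed, let $\omega$ be a modulus of a compact set $\mathcal G\subset C(X)$, and put $U:=\omega(\rho(\cdot,x_0))+\rho(\cdot,x_0)$. Then $U+g$ satisfies (1.1) with $k\equiv1$ for every $g\in\mathcal G$.

## 6. Some applications and examples.

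### 6.1. Conditions in terms of covering numbers.

Let $N(\varepsilon)$ be the least number of closed balls of radius $\varepsilon$ that cover $X$. For a nonincreasing function $H\ge0$, consider the conditions
$$\int_0^1\log(1+H(\varepsilon))\,d\varepsilon<+\infty,\tag{6.1}$$
$$\int_0^1\varepsilon^{p/2-1}\sqrt{H(\varepsilon)}\,d\varepsilon<+\infty.\tag{6.2}$$

**Proposition 6.1.** (i) *For $H=\log N$, condition* (6.1) *implies* (M)*, and* (6.2) *implies* (M$_p$).

(ii) *Suppose that a probability measure $\nu$ on $X$ satisfies $\nu(B(x,\varepsilon))\le e^{-H(\varepsilon)}$ for all $x$ and $\varepsilon$. Then* (M) *implies* (6.1)*, and* (M$_p$) *implies* (6.2).

*Proof.* In each case the integral condition is equivalent to $\sum_sa_s(H(\varepsilon_s))<+\infty$.

(i) Take $\mu=\sum_s2^{-s}\mu_s$, where $\mu_s$ is uniform on the centers of a minimal cover by balls of radius $\varepsilon_s$. Then $\ell_s(x)\le1+s+\log N(\varepsilon_s)$ for all $x$.

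(ii) In both cases there is $\mu$ with $J_1(\mu,\cdot)$ finite everywhere. By Fubini's theorem, $\int\mu(B(x,\varepsilon_s))\,d\nu(x)\le e^{-H(\varepsilon_s)}$. Hence some $x$ satisfies
$$\sum_s2^{-s}e^{H(\varepsilon_s)}\mu(B(x,\varepsilon_s))\le1.$$
For this $x$ we have $H(\varepsilon_s)\le\ell_s(x)+s$ for all $s$, and the claim follows by subadditivity. ∎

In particular, on any compact subset of $\mathbb R^n$, almost every continuous function satisfies the Caristi-like condition of [1].

On a compact group with an invariant metric, Haar measure satisfies the assumption in (ii) with $H(\varepsilon)=\log N(2\varepsilon)$. So for such groups the conditions in (i) are necessary and sufficient. For $p=2$ this is Dudley's entropy condition [8].

In general, the conditions in (i) are not necessary. A countable compact space satisfies (M) and every (M$_p$), however large its covering numbers are.

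*Example* 6.2. Let $1\ge b_1\ge b_2\ge\dots>0$ with $b_i\to0$. Consider the compact convex set
$$X:=\{x\in c_0:|x_i|\le b_i\ \ \forall i\}$$
with the supremum metric. Put $n(\varepsilon):=\#\{i:b_i>\varepsilon\}$. Then $N(\varepsilon)\le(1+1/\varepsilon)^{n(\varepsilon)}$, and the product of the uniform distributions gives each ball of radius $\varepsilon$ mass at most $2^{-n(2\varepsilon)}$. Moreover,
$$\int_0^1\log(1+n(\varepsilon))\,d\varepsilon=\sum_ib_i\log(1+1/i).$$
By Proposition 6.1 and Theorem 5.1, *almost every continuous function on $X$ satisfies the generalized CLC if and only if $\sum_ib_i/i<+\infty$.*

Together with Theorem 5.2, the same estimates give three different situations.

- If $b_i=i^{-1/\alpha}$ with $\alpha\ge1$, then the condition of order $p$ is prevalent exactly when $p>\alpha$. Thus, for $b_i=1/i$, the condition of [1] is not prevalent, whereas every higher order is.
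- If $b_i=1/\log^2(i+2)$, then the generalized CLC is prevalent, but no fixed order is.
- If $b_i=1/\log(i+2)$, then even the whole class $\mathcal K$ is insufficient, and Theorem 4.4 applies. ∎

### 6.2. Compact subsets of a Hilbert space.

Let $X$ be a compact subset of a Hilbert space. Consider the isonormal process, that is, the centered Gaussian process with covariance $\langle x,y\rangle$. By the Fernique–Talagrand theorem [16], it has a continuous version on a compact set $T$ if and only if some probability measure $\mu$ on $T$ satisfies
$$\lim_{\delta\to0}\sup_{x\in T}\int_0^\delta\sqrt{\log\frac1{\mu(B(x,\varepsilon))}}\,d\varepsilon=0.$$

**Corollary 6.3.** *Almost every $f\in C(X)$ satisfies the generalized CLC of order 2 if and only if $X$ is a countable union of compact sets on each of which the isonormal process has a continuous version. If $X$ is convex, this holds if and only if the process has a continuous version on $X$.*

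*Proof.* A measure on $X$ can be carried to a nonempty closed set $X_i$ by a Borel nearest point map. For $x\in X_i$, this map sends $B(x,\varepsilon)$ into $B(x,2\varepsilon)$. So in (M$_2$) we may assume that $\mu_i(X_i)=1$, and the first assertion follows from Theorem 5.2.

If $X$ is convex, then by Baire's theorem some $X_i$ has nonempty interior in $X$ and therefore contains a homothetic copy of $X$. Since the process is linear, a continuous version on that copy gives one on $X$. ∎

For a compact ellipsoid with semiaxes $b_i$, a continuous version exists exactly when $\sum_ib_i^2<+\infty$ (see [8]). This is therefore the exact condition for almost every continuous function on the ellipsoid to have quadratic growth at its minimum point.
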